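# Nearest neighbor search with multiple filters: an exponentially smaller space exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In MultiFilterANN, each of $n$ vectors carries labels from a universe of size $m$. A query asks for an approximately nearest vector among those that carry all of its labels. We study the large filter regime $m\gg\log n$ with truly sublinear query time $n^{1-\delta}$. The known data structures in this regime use space $n^{O(1)}2^{\theta m}$. The best known exponent is $\theta=O(\delta\log(1/\delta))$, even when there are no vectors and only the subset test remains. We prove two results.

- For every fixed $\delta\in(0,1)$ and every fixed approximation factor, $\theta=2^{-\Omega((1-\delta)/\delta)}$ suffices, with only polylogarithmically many distance comparisons.
- Up to a constant factor in the exponent, $m$ can be replaced by the largest number of labels on one point.

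The label component is deterministic and counts the matches exactly. Its main ingredient is a way to evaluate many low-degree polynomials at a Boolean point, using tables whose addresses are much shorter than the point.

## 1 Introduction

Filtered vector search combines a geometric requirement with a combinatorial one. A point $x$ has a label set $S_x\subseteq[m]$, and a query $q$ has a label set $S_q$. The answer must be close to $q$ and satisfy $S_q\subseteq S_x$. One can scan all $n$ points, or build an index for each of the $2^m$ possible label sets. We are interested in the tradeoff between these two solutions.

Anonymous (under review), Theorem 4.1, gave such a tradeoff by placing locality sensitive hashing inside the subset query structure of Charikar et al. (2002). For approximation $1+\varepsilon$ in $\mathbb R^d$, their space is

$$\tilde O\Big(n^{1-\delta}(m+dn^\delta+n^{3\delta})\,2^{O(m\sqrt\delta\log^2m)}\Big).$$

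A query makes $O(n^{1-\delta})$ set intersections and $\tilde O(n^{1-\varepsilon\delta})$ distance comparisons. For subset queries alone, Gajulapalli et al. (2026) lowered the exponential factor to $2^{O(m\delta\log(1/\delta))}$. Two questions remain.

- Must the coefficient of $m$ be polynomial in $\delta$?
- Must the space depend on the whole label universe when each point has few labels?

**Our Contributions.** The answer to both questions is no. For fixed $\delta$ and $\varepsilon$, and ignoring polylogarithmic factors in the last column, the bounds compare as follows.

| | Coefficient $\theta$ of $m$ | Distance comparisons |
|---|---|---|
| Anonymous; Charikar et al. (2002) | $O(\sqrt\delta\log^2m)$ | $n^{1-\varepsilon\delta}$ |
| Gajulapalli et al. (2026), $\delta<1/2$ | $O(\delta\log(1/\delta))$ | subset queries only |
| Theorem 4.1 below, all $\delta<1$ | $2^{-\Omega((1-\delta)/\delta)}$ | $1$ |

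Thus space $n^{O(1)}2^{m/G}$ now permits query time $n^{1-\Omega(1/\log G)}$, where the previous bound was $n^{1-\Omega(1/(G\log G))}$. Theorem 4.2 allows nonconstant parameters and replaces $m$ by the number of labels per point.

The results have three limitations. We do not obtain space $2^{o(m)}$ for constant $\delta$. Our polynomial factor in the space depends on $\varepsilon$, unlike that of Anonymous. Finally, the constants are far too large for practical use.

## 2 Preliminaries

The dataset $X$ has at most $n$ points. Points and queries lie in $\{-\Delta,\dots,\Delta\}^d$, with Euclidean distance. Let $s\ge2$ be an upper bound on every $|S_x|$. A point is *feasible* if $S_q\subseteq S_x$.

**Definition 2.1 (MultiFilterANN).** Given a query, return a feasible point whose distance to $q$ is within a factor $1+\varepsilon$ of the smallest such distance. If no point is feasible, say so.

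**Definition 2.2 (SubsetQuery).** Given $S_q$, decide whether a feasible point exists.

Logarithms are in base 2. The notation $\tilde O$ hides factors polynomial in $\log(nmd\Delta)$ and $1/\varepsilon$. Arithmetic on coordinates has unit cost, as is usual for locality sensitive hashing. All other work is counted in bit operations, and a lookup pays for the length of its address. One set intersection costs $\tilde O(s)$.

We assume $s\le n^\delta$. For larger $s$, a linear scan is already within a factor $s$ of our time bound. We use one external result.

**Fact 2.3 (Alon et al., 1992).** For every $m$ and $\eta\in(0,1/2)$, one can construct in time $\mathrm{poly}(m/\eta)$ a multiset $\mathcal R\subseteq\{0,1\}^m$ of size $O(m^2/\eta^2)$ with the following property. For each nonzero $w\in\{0,1\}^m$, the fraction of $r\in\mathcal R$ with $\langle r,w\rangle$ odd is within $\eta$ of $1/2$.

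## 3 Related Work

SubsetQuery is equivalent to online orthogonal vectors and, up to doubling $m$, to partial match. For $m=c\log n$, Chan (2017) obtained near-linear space and query time $n^{1-\Omega(1/(c\log c))}$. Andoni et al. (2025) obtained a similar bound for partial match with $c\log n$ wildcards. Gajulapalli et al. (2026) matched Chan's bound deterministically, and their tradeoff for arbitrary $m$ is the closest result to ours. A structure for $m=O(\log n)$ does not directly help with large $m$, since enumerating the remaining labels costs $2^{m-O(\log n)}$.

Offline, the polynomial method solves orthogonal vectors in time $n^{2-\Omega(1/\log c)}$ (Abboud et al., 2015; Chan & Williams, 2016). We use the counting polynomial of Chan and Williams. Their evaluation step uses matrix multiplication and needs many queries at once. The matrix product data structures of Alman & Vassilevska Williams (2026) likewise receive both matrices in advance. Evaluation by lookup tables goes back to Arlazarov et al. (1970), and was developed for polynomials by Kedlaya & Umans (2011).

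Our evaluation lemma combines two known ideas. One is the designs of Nisan & Wigderson (1994). The other is the observation of Croot et al. (2017) that each term of an expanded product takes at least half of its factors from one side. Confining unwanted terms to a small subspace is also the principle of interference alignment (Cadambe & Jafar, 2008). The geometric step follows Kushilevitz et al. (2000), with the random projections of Datar et al. (2004).

## 4 Theoretical Analysis

The structures of Charikar et al. and Gajulapalli et al. route a query to short lists of candidates. We instead split the dataset into arbitrary groups and compute the number of feasible points in every group.

**Summary of the approach.** Each group's count can be read from a polynomial of degree $O(\delta\log n)$ in the indicator vector $v$ of $S_q$. A table of its values would have $2^m$ entries. However, there are many groups, and all their polynomials are evaluated at the same $v$. We store mixtures of these polynomials and look up each mixture using a short sketch of $v$.

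A sketch cannot separate all coordinates of $v$, so the retrieved values contain errors. We arrange that the errors, taken together, lie in a small fixed subspace. Discarding that subspace gives all the counts exactly.

**From SubsetQuery to MultiFilterANN.** At each distance scale, a short random signature of $q$ selects a subset of $X$. With good probability this subset contains the desired neighbor and few far points. We build our SubsetQuery structure on each such subset. This gives the following theorems, which are proved in Appendices A and B.

**Theorem 4.1 (Main guarantee for MultiFilterANN).** *There is an absolute constant $\kappa_0>0$ with the following property. Fix $\delta,\varepsilon\in(0,1)$, and let $2\le m\le n^\delta$. There is a data structure that answers any given MultiFilterANN query with probability at least $0.99$ and uses space*

$$\tilde O\big(nd+n^{O(1)}2^{\theta m}\big),\qquad \theta=2^{-\kappa_0(1-\delta)/\delta}.$$

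*A query takes time $\tilde O(mn^{1-\delta}+d)$ and makes $\tilde O(1)$ distance comparisons. The exponent in $n^{O(1)}$ depends only on $\delta$ and $\varepsilon$.*

For the general statement, fix any $\beta\in(0,1)$. There is a constant $\kappa=\kappa(\beta)>0$ such that the next two theorems hold with

$$\Phi(s)=s\,2^{-\kappa/\delta}+s^\beta(\delta\log n)^{1-\beta}.$$

Their hidden constants depend only on $\beta$, and $m$ is arbitrary.

**Theorem 4.2 (General tradeoff).** *Let $0<\delta\le\gamma\le1$, $\varepsilon\in(0,1)$, and $2\le s\le n^\delta$. MultiFilterANN can be solved with success probability $0.99$ in space*

$$\tilde O\big(nd+n^{1+O(\gamma/\varepsilon^2)}2^{O(\Phi(s))}\big).$$

*A query makes $\tilde O(n^{1-\gamma})$ distance comparisons and takes $\tilde O(sn^{1-\delta}+d)$ additional time.*

**Theorem 4.3 (Deterministic subset counting).** *Let $\delta\in(0,1]$ and $2\le s\le n^\delta$. There is a deterministic data structure with space $\tilde O(n2^{O(\Phi(s))})$ and query time $\tilde O(sn^{1-\delta})$. It returns the number $t$ of feasible points and lists $\min\{t,\lceil n^{1-3\delta}\rceil\}$ of them.*

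In all three theorems, preprocessing takes time polynomial in the stated space bound.

For comparison with the offline bound, take $s=c\log n$ for a constant $c\geq2$, and set $\delta=\kappa/\log c$. Theorem 4.3 then gives query time $n^{1-\Omega(1/\log c)}$ with space $n^{O(c^\beta)}$.

**Lesson: the groups in a dataset can share work on a single query, much as a batch of queries shares work offline.**

## References

A. Abboud, R. Williams, and H. Yu. More applications of the polynomial method to algorithm design. *SODA*, 2015.

J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.

A. Andoni, S. Jiang, and O. Weinstein. A framework for building data structures from communication protocols. arXiv:2506.20761, 2025.

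Anonymous. Graph-based algorithms for nearest neighbor search with multiple filters. Under review.

V. Arlazarov, E. Dinic, M. Kronrod, and I. Faradzev. On economical construction of the transitive closure of a directed graph. *Doklady Akademii Nauk SSSR*, 1970.

V. Cadambe and S. Jafar. Interference alignment and degrees of freedom of the $K$-user interference channel. *IEEE Transactions on Information Theory*, 2008.

T. Chan. Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. *SoCG*, 2017.

T. Chan and R. Williams. Deterministic APSP, orthogonal vectors, and more: quickly derandomizing Razborov–Smolensky. *SODA*, 2016.

M. Charikar, P. Indyk, and R. Panigrahy. New algorithms for subset query, partial match, orthogonal range searching, and related problems. *ICALP*, 2002.

E. Croot, V. Lev, and P. Pach. Progression-free sets in $\mathbb Z_4^n$ are exponentially small. *Annals of Mathematics*, 2017.

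M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. *SoCG*, 2004.

K. Gajulapalli, A. Golovnev, S. King, and S. Saraogi. Online orthogonal vectors revisited. arXiv:2605.04798, 2026.

K. Kedlaya and C. Umans. Fast polynomial factorization and modular composition. *SIAM Journal on Computing*, 2011.

E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing*, 2000.

N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 1994.

## A Evaluating Polynomials with Short Addresses

Fix an integer $a\ge3$. Hidden constants in this appendix depend on $a$. For an integer $h\ge16$, set

$$N=2^{ah},\qquad j=32a,\qquad Q=2^{10(a+1)}.$$

Every function on a Boolean cube with values in a commutative ring has a unique multilinear expansion. We write $y^A=\prod_{i\in A}y_i$, and $[y^A]F$ for the coefficient of $y^A$ in $F$. On a cube of dimension $u$, Möbius inversion computes all coefficients from all values with $O(u2^u)$ additions and subtractions.

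### A.1 Recovering a coordinate from sketches

Choose words $w_1,\dots,w_N\in[Q]^h$ such that any two agree in at most $h/10$ positions. Greedy selection finds them, because each chosen word excludes at most a $2^hQ^{-h/10}=1/N$ fraction of all words.

Let $V=[j]\times[h]\times[Q]$ and $Y=\{0,1\}^V$. For $b\in[N]$, $t\in[j]$ and $I\subseteq[h]$, define

$$\mu_{b,t,I}(y)=\prod_{i\in I}y_{t,i,w_b(i)}.$$

For $y\in Y$, the *sketch* of $v\in\{0,1\}^N$ is the integer vector

$$\phi_y(v)=\Big(\sum_{b=1}^N v_b\,\mu_{b,t,I}(y)\Big)_{t\in[j],\ I\subseteq[h]}.$$

It occupies at most $j2^h(ah+1)=O(4^h)$ bits. It can be computed in time $N\,\mathrm{poly}(h)$: for each $t$, form the histogram of the sets $\{i:y_{t,i,w_b(i)}=1\}$ over those $b$ with $v_b=1$, and then take sums over supersets.

For $A\subseteq V$, put

$$I_t(A,b)=\{i:(t,i,w_b(i))\in A\}.$$

Call $A$ *light* if there is a $b$ such that $|I_t(A,b)|\le h/10$ for at least $j/2$ values of $t$. Let $\mathcal H$ be the family of all sets that are not light.

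**Lemma A.1.** $|Y|\le1.01\,|\mathcal H|$.

*Proof.* Choose $A\subseteq V$ uniformly and fix $b$. The sizes $|I_t(A,b)|$ are independent binomial variables with parameters $(h,1/2)$. By Hoeffding's inequality, each is at most $h/10$ with probability at most $e^{-0.32h}\le2^{-h/4}$. A union bound over $b$ and over sets of $j/2$ indices gives

$$\Pr[A\text{ is light}]\le N\,2^j\,2^{-hj/8}\le2^{ah-hj/16}=2^{-ah}\le2^{-48}.$$

The second inequality uses $h\ge16$. ∎

**Lemma A.2.** *For every $A\in\mathcal H$ and $b\in[N]$, there is an explicit integer polynomial $g_{A,b}(y,\xi)$ such that, for all $v\in\{0,1\}^N$ and $A'\in\mathcal H$,*

$$[y^{A'}]\ g_{A,b}\big(y,\phi_y(v)\big)=v_b\cdot\mathbf 1[A'=A].\tag{1}$$

*Proof.* Abbreviate $I_t=I_t(A,b)$ and $\mu_t=\mu_{b,t,I_t}$, and let $\xi_t$ denote entry $(t,I_t)$ of $\xi$. Factor

$$y^A=\omega(y)\prod_{t=1}^j\mu_t(y),$$

where the monomial $\omega$ contains no variable of the form $y_{t,i,w_b(i)}$. For $J\subseteq[j]$, let

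$$\Gamma_J=\omega\prod_{t\in J}\xi_t\prod_{t\notin J}(\mu_t-\xi_t).$$

Then $\sum_J\Gamma_J=y^A$. Define

$$g_{A,b}=\sum_{|J|\ge j/2}\Gamma_J.$$

Now fix $v$ and substitute $\xi=\phi_y(v)$. This gives

$$\xi_t=v_b\mu_t+\nu_t,\qquad\text{where}\quad \nu_t=\sum_{b'\ne b}v_{b'}\,\mu_{b',t,I_t}.$$

Suppose that the factor of $\Gamma_J$ with index $t$ equals $\pm\nu_t$. By the choice of the words, each monomial of $\nu_t$ contains at most $h/10$ of the variables $y_{t,i,w_b(i)}$, $i\in[h]$. These variables occur neither in $\omega$ nor in a factor with another index. Hence every monomial $y^{A'}$ of $\Gamma_J$ satisfies $|I_t(A',b)|\le h/10$. If at least $j/2$ factors have this form, then every monomial of $\Gamma_J$ is light.

There are two cases.

- If $v_b=0$, every factor with $t\in J$ equals $\nu_t$. So $g_{A,b}$ has only light monomials.
- If $v_b=1$, every factor with $t\notin J$ equals $-\nu_t$. So $y^A-g_{A,b}=\sum_{|J|<j/2}\Gamma_J$ has only light monomials.

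Equation (1) follows in both cases. ∎

The lemma extends to vectors whose length $C$ is a multiple of $N$. Cut $v$ into pieces of length $N$, and let $\phi_y(v)$ be the concatenation of their sketches, all with the same $y$. For $b\in[C]$, let $g_{A,b}$ use the sketch of the piece containing coordinate $b$. Then (1) still holds, and the sketch has $O(C4^h/N)$ bits. The set $Y$ does not grow with $C$, which is what allows an arbitrarily large label universe.

### A.2 Many polynomials at one point

**Proposition A.3.** *Let $\Lambda=jQ$. Suppose that positive integers $D,m,P$ satisfy $DN\le m$ and $P\ge2^{\Lambda hD}$. Let $f_1,\dots,f_P$ be multilinear polynomials over $\mathbb Z/2^D\mathbb Z$, in $m$ variables and of degree at most $D$. There is a deterministic structure with*

$$P\,2^{D/8}\,2^{O(m4^h/N)}$$

*table entries that evaluates all of them at any $v\in\{0,1\}^m$ in time $mP2^{D/8}\,\mathrm{polylog}(mP)$.*

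*Proof.* **Splitting by degrees.** Partition the variables into $B=\lceil D/128\rceil$ blocks of size at most $\lceil m/B\rceil$. Pad each block with zeros to length $C$, the least multiple of $N$ that is at least $\lceil m/B\rceil$. Then

$$DC\le128m+D+DN\le130m.\tag{2}$$

The *profile* of a monomial lists its degree in each block. The number of profiles is

$$\binom{D+B}{B}\le(129e)^{D/128+1}=O(2^{0.07D}).$$

We evaluate the part of each polynomial belonging to each profile separately, and add the results. Constant terms are stored directly.

Fix a profile of total degree $1\le k\le D$. List each block as many times as its degree in the profile. This gives vectors $v^{(1)},\dots,v^{(k)}\in\{0,1\}^C$. Every monomial of this profile can be written as $\prod_{i=1}^k v^{(i)}_{b_i}$.

**The tables.** Divide the $P$ polynomial parts into batches of size $|\mathcal H|^k$, filling the last batch with zeros. Since $|\mathcal H|^k\le2^{\Lambda hD}\le P$, there are at most $2P/|\mathcal H|^k$ batches. Index the members of one batch by $\mathbf A\in\mathcal H^k$, and write them as

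$$f_{\mathbf A}(v)=\sum_{\mathbf b\in[C]^k}F_{\mathbf A,\mathbf b}\prod_{i=1}^k v^{(i)}_{b_i}.$$

For every $\mathbf y=(y_1,\dots,y_k)\in Y^k$ and every tuple $\boldsymbol\xi=(\xi_1,\dots,\xi_k)$ of bit strings of sketch length, store

$$T(\mathbf y,\boldsymbol\xi)=\sum_{\mathbf A,\mathbf b}F_{\mathbf A,\mathbf b}\prod_{i=1}^k g_{A_i,b_i}(y_i,\xi_i)\pmod{2^D}.\tag{3}$$

By (2), the tuple $\boldsymbol\xi$ has $O(m4^h/N)$ bits.

**The query.** For each $\mathbf y\in Y^k$, read the entry with $\xi_i=\phi_{y_i}(v^{(i)})$ for all $i$. Apply Möbius inversion to the resulting function of $\mathbf y$. The $k$ factors in (3) now depend on disjoint sets of variables, so their coefficients multiply. By (1), for each $\mathbf A\in\mathcal H^k$ the coefficient of $\prod_i y_i^{A_i}$ is exactly $f_{\mathbf A}(v)$.

**The cost.** By Lemma A.1, one profile requires at most $2P(1.01)^D$ lookups. All profiles together require

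$$O\big(P\,2^{0.07D}(1.01)^D\big)=O(P2^{D/8})$$

lookups. By (2), each address takes $m\,\mathrm{polylog}(mP)$ time to compute. Inversion adds $O(\log P)$ ring operations per lookup. Finally, each lookup selects one of $2^{O(m4^h/N)}$ entries, which gives the space bound. ∎

## B Proofs for Section 4

### B.1 The counting polynomial

The following construction is due to Chan & Williams (2016). We include the proof to fix the parameters.

**Lemma B.1.** *For all $M,m\ge1$ there is a positive integer $D\le3\log M+2\log m+O(1)$ with the following property. Every group $G$ of at most $M$ points has a multilinear polynomial $f_G$ over $\mathbb Z/2^D\mathbb Z$, of degree at most $D$, whose value at the indicator vector of $S_q$ determines the number of feasible points in $G$.*

*Proof.* Take $\mathcal R$ from Fact 2.3 with $\eta=1/(8M)$. Let $D$ be the least integer with $2^D>M|\mathcal R|$. For $x\in G$ and $r\in\mathcal R$, put $W_{x,r}=\{i\notin S_x:r_i=1\}$. For Boolean $v$ and any set $W$,

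$$\Big(\sum_{i\in W}v_i\Big)\bmod2=\frac{1-\prod_{i\in W}(1-2v_i)}2=\sum_{\emptyset\ne I\subseteq W}(-2)^{|I|-1}v^I.$$

Let $f_G$ be the sum of these expressions over all $W_{x,r}$, reduced modulo $2^D$. Terms of degree greater than $D$ vanish.

The unreduced sum is the number $Z$ of pairs $(x,r)$ with odd parity. Since $Z<2^D$, the residue determines $Z$. A feasible point contributes zero to $Z$. An infeasible point contributes $(1/2\pm\eta)|\mathcal R|$, by Fact 2.3 applied to the indicator of $S_q\setminus S_x$. Hence $2Z/|\mathcal R|$ is within $1/4$ of the number of infeasible points, and rounding recovers that number. ∎

### B.2 Proof of Theorem 4.3

Let $\tau=\lceil\delta\log n\rceil$. Since $n^\delta\ge2$, we have $\tau\le2\delta\log n$. Also $\log s=O(\Phi(s))$, so factors polynomial in $s$ can be absorbed into $2^{O(\Phi(s))}$.

**Step 1: a universe of size $m=2s$.** Divide the points into $P=\lceil n/4^\tau\rceil$ groups of size at most $M=4^\tau$, allowing empty groups. Since $m\le2^{\tau+1}$, Lemma B.1 gives

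$$D\le8\tau+O(1)\le D_1\delta\log n$$

for an absolute constant $D_1\ge1$. Set

$$a=\lceil2/\beta\rceil,\qquad \kappa=\frac1{2\Lambda D_1},\qquad h=\min\left\{\Big\lfloor\frac{\log(m/D)}a\Big\rfloor,\ \Big\lfloor\frac\kappa\delta\Big\rfloor\right\}.$$

Here $\Lambda$ is the constant from Proposition A.3, which depends only on $a$.

Suppose first that $h<16$. Then $m<2^{16a}D$ or $\kappa/\delta<16$. In the first case $m=O(m^\beta D^{1-\beta})$, and in the second $m=O(m2^{-\kappa/\delta})$. Thus $m=O(\Phi(s))$, and we can store the answers to all $2^m$ queries.

Now suppose that $h\ge16$. Then $\delta\le1/16$, and so

$$P\ge n^{1-4\delta}\ge\sqrt n\ge2^{\Lambda hD}.$$

We also have $DN\le m$ for $N=2^{ah}$. Proposition A.3 therefore computes the counts of all groups in time

$$\tilde O(mP2^{D/8})=\tilde O(mn2^{-\tau})=\tilde O(sn^{1-\delta}).$$

To list points, scan groups with nonzero count. Each scan costs $\tilde O(sn^{2\delta})$ and finds at least one feasible point. Listing up to $\lceil n^{1-3\delta}\rceil$ points fits the same time bound.

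For the space, consider which term attains the minimum defining $h$.

- If it is the first, then $2^{-a}m/D<N\le m/D$. Since $4^h\le N^\beta$, we get $m4^h/N=O(m^\beta D^{1-\beta})$.
- If it is the second, then $a\ge3$ gives $m4^h/N\le m2^{-h}\le2m2^{-\kappa/\delta}$.

In both cases $m4^h/N=O(\Phi(s))$. Since $P2^{D/8}=O(n)$, the space bound follows.

**Step 2: an arbitrary universe.** We separate frequent labels from rare ones. For $E\subseteq[m]$, let $X_E=\{x:E\subseteq S_x\}$. Store every nonempty $X_E$ with $|E|\le\tau$, together with its size, in a sorted dictionary. Its total size is $\tilde O(n\binom{s}{\le\tau})$.

A query with $|S_q|>s$ has no feasible point. If $s\le\tau$, the dictionary therefore answers every query, and $\binom{s}{\le\tau}=2^s=2^{O(\Phi(s))}$. So assume that $s>\tau$. Then

$$\tau+\log\binom{s}{\le\tau}\le\tau+\tau\log(es/\tau)=O(s^\beta\tau^{1-\beta})=O(\Phi(s)).$$

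Call a stored set $E$ *large* if $|X_E|>n2^{-\tau}$. There are at most $2^\tau\binom{s}{\le\tau}=2^{O(\Phi(s))}$ large sets. For each of them, let $U_E$ consist of the labels carried by more than half of $X_E$. Counting point–label pairs gives $|U_E|\le2s$. Build the structure of Step 1 on $X_E$, with label sets $S_x\cap U_E$ and with the same parameters $n$ and $\delta$. The total space remains $\tilde O(n2^{O(\Phi(s))})$.

A query starts with $E=\emptyset$. While $E$ is large and $S_q\not\subseteq U_E$, it adds a label from $S_q\setminus U_E$ to $E$. Each addition keeps all feasible points in $X_E$ and at least halves $|X_E|$. The loop thus ends after at most $\tau$ additions.

If the final $E$ is not large, scan the at most $n^{1-\delta}$ points of $X_E$. Otherwise $S_q\subseteq U_E$, and the structure stored for $E$ answers the query.

**Preprocessing.** The tables (3) can be filled by direct summation. Indeed, $|Y|^D\le n$, and (2) gives $C^D\le(130m/D)^D=2^{O(\Phi(s))}$, with $m=2s$ as in Step 1. The words $w_b$ and the multiset $\mathcal R$ take $n^{O(1)}$ time to construct. The total time is polynomial in the space bound. ∎

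### B.3 Proof of Theorem 4.2

The theorem follows from Theorem 4.3 and the next lemma, because $\gamma\ge\delta$.

**Lemma B.2.** *Let $1/\log n\le\gamma\le1$ and $K=\lceil n^{1-3\gamma}\rceil$. Suppose that a deterministic structure can list $K$ feasible points, or all of them if there are fewer. Then MultiFilterANN can be solved with probability $0.99$ using $\tilde O(n^{O(\gamma/\varepsilon^2)})$ such structures on subsets of $X$. A query calls $\tilde O(1)$ of them, makes $\tilde O(K)$ distance comparisons, and takes $\tilde O(d)$ further time.*

*Proof.* Use the scales $r=\frac12(1+\varepsilon/3)^i$ for $i=0,1,\dots$, stopping when $r\ge2\Delta\sqrt d$. There are $\tilde O(1)$ scales.

At scale $r$, choose a standard Gaussian vector $g$ and a uniform $U\in[0,2)$. Assign to $x$ the bit

$$\lfloor\langle g,x\rangle/r+U\rfloor\bmod2.$$

Given $g$, the bits of $x$ and $q$ differ with probability $\operatorname{dist}(\langle g,x-q\rangle/r,\,2\mathbb Z)$. Expand this triangle wave in its Fourier series and average over $g$. When $\|x-q\|=tr$, the bits differ with probability

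$$p(t)=\frac12-\frac4{\pi^2}\sum_{i\ge1,\ i\text{ odd}}\frac{e^{-\pi^2i^2t^2/2}}{i^2}.$$

This function is increasing, and its $i=1$ term shows that $p(1+\varepsilon/3)-p(1)=\Omega(\varepsilon)$.

Let the signature $\sigma_r(x)$ consist of $L$ independent such bits. For each $z\in\{0,1\}^L$, let $X_{r,z}$ contain the points whose signatures differ from $z$ in at most

$$L\cdot\frac{p(1)+p(1+\varepsilon/3)}2$$

positions. Build the given structure on each $X_{r,z}$. A query lists up to $K$ feasible points of $X_{r,\sigma_r(q)}$ at every scale, and returns the closest point listed.

Call a point *far* at scale $r$ if its distance to $q$ exceeds $(1+\varepsilon/3)r$. By Hoeffding's inequality, we can choose $L=O(\gamma\varepsilon^{-2}\log n)$ so that each of the following events has probability at most $n^{-3\gamma}/200$:

- a given point within distance $r$ is missing from $X_{r,\sigma_r(q)}$;
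- a given far point belongs to $X_{r,\sigma_r(q)}$.

If there is no feasible point, nothing is listed and the answer is correct. Otherwise let $x^*$ be a nearest feasible point, at distance $r^*$, and consider the smallest scale $r\ge r^*$. By Markov's inequality and a union bound, with probability at least $0.99$ the set $X_{r,\sigma_r(q)}$ contains $x^*$ and fewer than $K$ far points. The list then either contains $x^*$ or has $K$ members. In both cases it contains a feasible point that is not far.

If $r^*\ge1$, this point has distance at most $(1+\varepsilon/3)^2r^*\le(1+\varepsilon)r^*$. If $r^*=0$, then $r=1/2$. The point has distance less than $1$, and hence distance $0$ by integrality. ∎

### B.4 Proof of Theorem 4.1

By Lemma B.2 with $\gamma=1$, it suffices to find one feasible point deterministically, in time $\tilde O(mn^{1-\delta})$ and space $n^{O(1)}2^{\theta m}$.

**Small $\delta$.** Apply Theorem 4.3 with $s=m$ and $\beta=1/2$. We have

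$$\sqrt{m\delta\log n}\le m2^{-\kappa/\delta}+2^{\kappa/\delta}\log n.$$

For fixed $\delta$, the space is therefore $n^{O(1)}2^{K_0m2^{-\kappa/\delta}}$, where $K_0$ is an absolute constant. Choose an absolute constant $\delta_0\in(0,1)$ such that $K_02^{-\kappa/\delta}\le2^{-\kappa/(2\delta)}$ for all $\delta\le\delta_0$. The theorem holds in this range whenever $\kappa_0\le\kappa/2$.

**The range $\delta>\delta_0$.** Put the points at the leaves of a balanced binary tree. For each node, apply Lemma B.1 with $M=n$ to the points below it. For large $n$ we have $D\le6\log n$. Evaluating $O(\log n)$ of these polynomials leads to a feasible leaf, if one exists.

To evaluate one polynomial, set

$$k=\lceil12/(1-\delta)\rceil,\qquad u=\lceil D/k\rceil.$$

Choose $k$ disjoint blocks of variables, each made of $2u$ disjoint pieces of size $\lfloor m/(2uk)\rfloor$. Every monomial has at most $u$ variables in some block, so it avoids $u$ pieces of that block. Assign the monomial to one such choice of a block and $u$ pieces.

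This writes the polynomial as a sum of at most

$$k\binom{2u}{u}\le4k\,2^{2D/k}=O(n^{1-\delta})$$

polynomials, each independent of at least $m/(2k)-u$ variables. Tabulate each of them on its remaining variables. An evaluation takes one lookup per table, so the query time is $\tilde O(mn^{1-\delta})$.

Since $k\le13/(1-\delta)$ and $2^u=n^{O(1)}$, the total space is

$$n^{O(1)}\,2^{m(1-(1-\delta)/26)}.$$

The tables can be filled in time polynomial in this bound, since the polynomials have at most $2^m$ coefficients. Finally,

$$1-\frac{1-\delta}{26}\le2^{-(1-\delta)/26}\le2^{-(\delta_0/26)(1-\delta)/\delta}.$$

Taking $\kappa_0=\min\{\kappa/2,\ \delta_0/26\}$ proves the theorem in both ranges. ∎
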